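# A short proof of the error bounds and sign consistency for calibrated zero-norm regularized least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the multi-stage convex relaxation with which Tao, Pan and Bi (2021) compute a calibrated zero-norm regularized least squares (LS) estimator from corrupted covariates. Their main results are an $\ell_2$-error bound for all iterates, the geometric decrease of this bound, and sign consistency after finitely many stages. We derive all three from one inequality, proved by one short induction: the distance from an iterate to a sparse reference vector is controlled by the residual on the true support and by a count of exceptional coordinates. The hypotheses become weaker and the constants smaller. Examples show that the stage count in the original sign consistency statement must be increased by one, and that the corrected count is attained.

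## 1. Introduction

High-dimensional linear regression seeks a vector $\beta^*\in\mathbb R^p$ with $s\ge1$ nonzero entries from $n$ responses

$$
y=X\beta^*+\varepsilon. \tag{1.1}
$$

When $X$ is recorded with errors or has missing entries, the matrix $\Sigma=\frac1nX^{\mathsf T}X$ is unavailable. Loh and Wainwright (2012) replaced it by an unbiased, possibly indefinite surrogate, and Datta and Zou (2017) restored convexity by a projection in the maximum norm. Tao, Pan and Bi (2021), hereafter TPB, combined the cheaper Frobenius projection with a zero-norm penalty. They computed the estimator by the GEP-MSCRA of Bi and Pan (2018), a sequence of weighted Lasso problems related to the method of Zou and Li (2008).

The main results of TPB are their Theorems 2–4, which end with the sign consistency of the iterates. The proofs take five lemmas and two inductions, one centered at $\beta^*$ and one at the oracle LS solution. Each bounds the error by two quantities: the noise on a support enlarged according to the weights, and the norm of the penalties left on the true support. These are estimated separately and then recombined. The division into two analyses goes back to Zhang (2010, 2013), whose second paper notes that the first does not directly yield support recovery and supplies a new proof. Related results for general losses are due to Huang and Zhang (2012), Fan et al. (2018) and Pan, Sun and Zhou (2021).

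Two observations remove most of this work.

First, a true variable that is still penalized and a spurious variable that is penalized too little have the same cost in the optimality condition, at most $\lambda$ times the error in that coordinate. Charging this cost before summing replaces both quantities above by a single count. One inequality then gives both the cone condition and the error bound.

Second, keeping this count small needs neither a signal strength assumption nor a contraction estimate. It works around any vector that vanishes off the true support and has a small residual. Hence the second induction is unnecessary, and the three theorems follow by substituting two vectors into one bound.

The remaining ingredients are known. The cone argument is that of Bickel, Ritov and Tsybakov (2009). Its form for an arbitrary target, with separate noise levels on and off the support, appears in Lemma 1 of Huang and Zhang (2012). The inductive control of large false positives is from Zhang (2010). Counting inaccurate coordinates and comparing with the oracle solution are from Zhang (2013). The passage from $\Sigma$ to its surrogate follows Datta and Zou (2017) and TPB. No result of these papers is invoked in our proofs.

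Section 2 recalls the algorithm. Section 3 states the results and compares them with those of TPB, and Section 4 examines the number of stages. The proofs are in Appendix A.

We end with notation. The Euclidean norm is $\|\cdot\|$, the largest absolute entry of a matrix is $\|\cdot\|_{\max}$, and $e$ is the all-ones vector. For an index set $T$, we write $T^c$ for its complement and $h_T$ for the restriction of $h$ to $T$. The support of $\beta^*$ is $S^*$.

## 2. The calibrated estimator and its multi-stage solver

Let $(\widehat\Sigma,\widehat\xi)$ be a surrogate for $(\Sigma,\frac1nX^{\mathsf T}y)$, with $\widehat\Sigma$ symmetric. Fix $\widehat\epsilon>0$, and form $\widetilde\Sigma$ by raising to $\widehat\epsilon$ every eigenvalue of $\widehat\Sigma$ that lies below it. Then

$$
\widetilde\Sigma\succ0\quad\text{and}\quad\widetilde\Sigma\succeq\widehat\Sigma. \tag{2.1}
$$

Up to an additive constant, the calibrated LS loss of TPB is $f(\beta)=\frac12\beta^{\mathsf T}\widetilde\Sigma\beta-\widehat\xi^{\mathsf T}\beta$, and their estimator minimizes $f(\beta)+\lambda\|\beta\|_0$.

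Given $\lambda>0$, $a>1$, $w^0\in[0,\frac12e]$ and $1=\rho_0\le\rho_1\le\rho_2\le\rho_3=\rho_4=\cdots$, GEP-MSCRA computes for $k\ge1$

$$
\beta^k=\mathop{\arg\min}_{\beta\in\mathbb R^p}\Big\{f(\beta)+\lambda\sum_{i=1}^p(1-w_i^{k-1})|\beta_i|\Big\}, \tag{2.2}
$$

$$
w_i^k=\min\Big[1,\max\Big(\frac{(a+1)\rho_k|\beta_i^k|-2}{2(a-1)},0\Big)\Big]. \tag{2.3}
$$

The analysis is deterministic, so the $\rho_k$ may depend on the iterates. From (2.3) we need only that $0\le w_i^k\le1$ and

$$
\rho_k|\beta_i^k|\le1\ \Rightarrow\ w_i^k\le\tfrac12,\qquad
\rho_k|\beta_i^k|\ge\tfrac{2a}{a+1}\ \Rightarrow\ w_i^k=1. \tag{2.4}
$$

## 3. Theoretical guarantees for the iterates

Throughout this section we impose the restricted eigenvalue condition (REC) of TPB. It requires $h^{\mathsf T}\Sigma h\ge\kappa\|h\|^2$ on

$$
\mathcal C(S^*)=\bigcup_{T\supseteq S^*,\ |T|\le1.5s}\big\{h:\|h_{T^c}\|_1\le3\|h_T\|_1\big\},
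$$

with

$$
\gamma:=\kappa-24s\|D\|_{\max}>0,\qquad D:=\widehat\Sigma-\Sigma.
$$

Put $\theta:=\rho_3\lambda/\gamma$. The statements of TPB involve the inaccurate coordinates and the weak signals, defined for $k\ge1$ by

$$
F^k=\Big\{i:\big||\beta_i^k|-|\beta_i^*|\big|\ge\frac1{\rho_k}\Big\},\qquad
\Lambda^k=\Big\{i\in S^*:|\beta_i^*|\le\frac{4a}{(a+1)\rho_k}\Big\}.
$$

We set $F^0=S^*$ and $\Lambda^0=\emptyset$. (TPB define $\Lambda^k$ over all indices but count only those in $S^*$.) All the guarantees come from the following bound.

**Theorem 1.** *Let $b\in\mathbb R^p$ vanish outside $S^*$, and let $g=\widehat\xi-\widetilde\Sigma b$. If $\lambda\ge2\|g_{S^*}\|_\infty+6\|g_{(S^*)^c}\|_\infty$ and $\theta\le\frac25$, then for all $k\ge1$*

$$
\gamma\|\beta^k-b\|\le\|g_{S^*}\|+\lambda\sqrt{|F^{k-1}\cup\Lambda^{k-1}|}\le\tfrac74\lambda\sqrt s. \tag{3.1}
$$

### 3.1. Error bounds and their decrease

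The choice $b=\beta^*$, with residual $\widetilde\varepsilon:=\widehat\xi-\widetilde\Sigma\beta^*$, gives the estimation bounds.

**Theorem 2.** *If $\lambda\ge8\|\widetilde\varepsilon\|_\infty$ and $\theta\le\frac25$, then for all $k\ge1$*

$$
\|\beta^k-\beta^*\|\le\frac{7\lambda\sqrt s}{4\gamma}, \tag{3.2}
$$

$$
\|\beta^k-\beta^*\|\le\frac{5}{3\gamma}\|\widetilde\varepsilon_{S^*}\|+\theta^{k-1}\|\beta^1-\beta^*\|+\frac\lambda\gamma\sum_{j=1}^{k-1}\theta^{k-1-j}\sqrt{|\Lambda^j|}. \tag{3.3}
$$

This contains Theorems 2 and 3 of TPB, which assume the same bound on $\lambda$ and the stronger condition $\theta\le\sqrt2/5$. Their Theorem 2 is (3.2) with $\frac52$ in place of $\frac74$. Their Theorem 3 is (3.3) with $\frac53$, $\theta$ and $\lambda/\gamma$ replaced by the larger numbers $4+2\sqrt2$, $1/\sqrt2$ and $2\lambda/\gamma$.

### 3.2. Sign consistency

Now take for $b$ the oracle solution $\beta^{\rm LS}$, which minimizes $f$ among vectors vanishing outside $S^*$. Write

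$$
\varepsilon^{\rm LS}:=\widehat\xi-\widetilde\Sigma\beta^{\rm LS},\qquad
\widetilde\varepsilon^\dagger:=\beta^{\rm LS}_{S^*}-\beta^*_{S^*},\qquad
\beta^*_{\min}:=\min_{i\in S^*}|\beta_i^*|.
$$

The normal equations say that $\varepsilon^{\rm LS}_{S^*}=0$, so only the count survives in the middle of (3.1).

**Theorem 3.** *Suppose that $\lambda\ge6\|\varepsilon^{\rm LS}\|_\infty$, $\theta\le\frac25$, $\rho_1\beta^*_{\min}>\frac{4a}{a+1}$ and $\rho_3\|\widetilde\varepsilon^\dagger\|_\infty\le\frac12$. Then for all $k\ge1$*

$$
\|\beta^k-\beta^{\rm LS}\|\le\frac\lambda\gamma\sqrt{|F^{k-1}|},\qquad
\sqrt{|F^k|}\le\frac{2\rho_k\lambda}\gamma\sqrt{|F^{k-1}|}. \tag{3.4}
$$

*Moreover, $\beta^k=\beta^{\rm LS}$ and ${\rm sign}(\beta^k)={\rm sign}(\beta^*)$ whenever $(2\theta)^{k-1}\sqrt s<1$.*

To recover Theorem 4 of TPB with its own constants, let

$$
c=\frac{18.27\sqrt3}{9\sqrt3-4}\approx2.73,\qquad q=\frac{c\rho_3^2\lambda}{\gamma}.
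$$

**Corollary 1.** *Suppose that*

$$
\lambda\ge6\|\varepsilon^{\rm LS}\|_\infty,\qquad
\rho_1>\max\Big(\frac{4a}{(a+1)\beta^*_{\min}},\frac\gamma\lambda\|\widetilde\varepsilon^\dagger\|_\infty\Big),\qquad
\rho_3\le\sqrt{\frac{4\gamma}{9\sqrt3\lambda}}.
$$

*Then $q<1$, and for all $k\ge1$*

$$
\|\beta^k-\beta^{\rm LS}\|\le\frac{2.03\rho_{k-1}\lambda}\gamma\sqrt{|F^{k-1}|},\qquad
\sqrt{|F^k|}\le\frac{c\rho_k\rho_{k-1}\lambda}\gamma\sqrt{|F^{k-1}|}.
$$

*If $\overline k$ is the least integer exceeding $\frac{0.5\ln s}{\ln(1/q)}$, then $\beta^k=\beta^{\rm LS}$ and ${\rm sign}(\beta^k)={\rm sign}(\beta^*)$ for all $k>\overline k$.*

**Remark 1.** **(a)** The integer $\overline k$ is that of TPB, who state the last assertion for $k\ge\overline k$. This is an indexing slip. Their argument gives $F^{\overline k}=\emptyset$, which identifies $\beta^{\overline k+1}$ rather than $\beta^{\overline k}$. Section 4 shows that the assertion is false at $k=\overline k$. The corresponding theorem of Zhang (2013) has the strict inequality.

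**(b)** The hypotheses of Corollary 1 force $\beta^*_{\min}$ to be at least of order $\sqrt{\lambda/\gamma}$. Theorem 3 admits weaker signals. If $\tau:=\max(\frac{5\lambda}{2\gamma},2\|\widetilde\varepsilon^\dagger\|_\infty)\le1$, it applies with $\rho_1=\rho_3=1/\tau$ as soon as $\beta^*_{\min}\ge4\tau$ and $\lambda\ge6\|\varepsilon^{\rm LS}\|_\infty$. This linear dependence on $\lambda$ agrees with that found by Zhang (2013) for clean data.

## 4. Examples on the number of stages

The two examples below justify Remark 1(a) and are not used in the proofs. Both have exact data, $\widehat\Sigma=\Sigma$ and $\widehat\xi=\Sigma\beta^*$, where $\Sigma\succeq\frac14I$ has unit diagonal. We take $\widehat\epsilon=\frac14$, $a=3$ and $\rho_k\equiv1$. Then $\widetilde\Sigma=\Sigma$, $\beta^{\rm LS}=\beta^*$ and $\varepsilon^{\rm LS}=0$. The hypotheses of Corollary 1 reduce to $\beta^*_{\min}>3$ and $\lambda/\gamma\le4/(9\sqrt3)$. By the optimality condition of (2.2),

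$$
\beta^k=\beta^*-\lambda\Sigma^{-1}(e-w^{k-1}) \tag{4.1}
$$

whenever all entries of the right side are positive.

**Example 1.** Let $p=2$, $\Sigma_{12}=\frac34$, $\beta^*=(4,0)$, $w^0=(0,\frac12)$ and $\lambda=0.035$. The hypotheses hold with $\gamma=\frac14$, and $\overline k=1$. By (4.1), $\beta^1=(3.95,0.02)$. Thus both the equality with $\beta^{\rm LS}$ and the sign consistency fail at $k=\overline k$.

**Example 2.** For any $m\ge2$ we construct an instance with $\overline k=m$ and $\beta^m\ne\beta^{\rm LS}$. Let $N$ be a large integer, $\lambda=24/N$ and $w^0=0$. Split the coordinates into blocks $G_1,\dots,G_m$ with $|G_j|=N^{2(m-j)}$. Let $\mathbf 1_j$ be the indicator vector of $G_j$, let $u_j=\mathbf 1_j/\|\mathbf 1_j\|$, and set

$$
H=I+\frac14\sum_{j=1}^{m-1}\big(u_ju_{j+1}^{\mathsf T}+u_{j+1}u_j^{\mathsf T}\big),\qquad\Sigma=(QHQ)^{-1},
$$

where $Q$ is diagonal with $Q_{ii}=\sqrt{(H^{-1})_{ii}}$. The eigenvalues of $H$ lie in $[\frac12,\frac32]$, so $Q_{ii}^2\in[\frac23,2]$. Hence $\Sigma$ has unit diagonal and we may take $\gamma=\frac13$.

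The vector $d^j=\lambda\Sigma^{-1}\mathbf 1_j$ has entries at least $\lambda\cdot\frac23\cdot\frac N4=4$ on $G_{j+1}$ (when $j<m$), and entries in $[0,2\lambda]$ elsewhere. Put $\beta_i^*=4$ on $G_1$ and $\beta_i^*=d_i^j+\frac12$ on $G_{j+1}$. For large $N$ and $1\le k\le m$, the entries of $\beta^*-\sum_{j\ge k}d^j$ exceed $\frac32$ on $G_1,\dots,G_k$ and lie in $(0,\frac12]$ on the other blocks. Induction with (4.1) and (2.3) therefore gives

$$
\beta^k=\beta^*-\sum_{j\ge k}d^j,\qquad w^k=\sum_{j\le k}\mathbf 1_j\qquad(1\le k\le m).
$$

In particular, $\beta^m=\beta^*-d^m\ne\beta^{\rm LS}$. Since $q=72c/N$ and $\sqrt s\sim N^{m-1}$, for large $N$ the hypotheses hold and $q^m\sqrt s<1\le q^{m-1}\sqrt s$. So $\overline k=m$, and exactly $\overline k+1$ stages are needed to reach $\beta^{\rm LS}$.

## Appendix A

Here we abbreviate $S=S^*$ and $E^k=F^k\cup\Lambda^k$.

### A.1. The proof of Theorem 1

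Outside $E^k$ the weights satisfy

$$
w_i^k=1\ \ \text{for } i\in S\setminus E^k,\qquad w_i^k\le\tfrac12\ \ \text{for } i\notin S\cup E^k. \tag{A.1}
$$

For $k=0$ this holds because $E^0=S$ and $w^0\le\frac12e$. For $k\ge1$ it follows from (2.4), since $\rho_k|\beta_i^k|>\frac{4a}{a+1}-1>\frac{2a}{a+1}$ in the first case and $\rho_k|\beta_i^k|<1$ in the second.

Suppose that $T:=S\cup E^{k-1}$ has at most $1.5s$ elements, as it does for $k=1$. We prove (3.1) for this $k$ and then show that $|S\cup E^k|\le1.5s$.

Put $E=E^{k-1}$, $h=\beta^k-b$ and $\mu=\frac\lambda2-\|g_{S^c}\|_\infty$. The assumption on $\lambda$ reads $\lambda+\|g_S\|_\infty\le3\mu$. The optimality condition of (2.2) is

$$
(\widetilde\Sigma h)_i=g_i-\lambda(1-w_i^{k-1})z_i,\qquad|z_i|\le1,\quad z_i\beta_i^k=|\beta_i^k|.
$$

Outside $S$ we have $h_i=\beta_i^k$, so $z_ih_i=|h_i|$ there. By (A.1),

$$
h_i(\widetilde\Sigma h)_i\le
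\begin{cases}
g_ih_i, & i\in S\setminus E,\\
g_ih_i+\lambda|h_i|, & i\in S\cap E,\\
\lambda|h_i|, & i\in E\setminus S,\\
-\mu|h_i|, & i\notin T.
\end{cases}
$$

Summing over $i$ gives

$$
h^{\mathsf T}\widetilde\Sigma h+\mu\|h_{T^c}\|_1\le\langle g_S,h_S\rangle+\lambda\|h_E\|_1. \tag{A.2}
$$

The right side is at most $3\mu\|h_T\|_1$, while $h^{\mathsf T}\widetilde\Sigma h\ge0$ and $\mu>0$. Hence $h\in\mathcal C(S^*)$ and $\|h\|_1^2\le16\|h_T\|_1^2\le24s\|h\|^2$. The REC, (2.1) and the Cauchy–Schwarz inequality in (A.2) now yield

$$
\gamma\|h\|^2\le h^{\mathsf T}\Sigma h-\|D\|_{\max}\|h\|_1^2\le h^{\mathsf T}\widetilde\Sigma h\le\big(\|g_S\|+\lambda\sqrt{|E|}\big)\|h\|.
$$

This proves (3.1), because $\|g_S\|\le\frac12\lambda\sqrt s$ and $\sqrt{|E|}\le\sqrt{1.5s}\le\frac54\sqrt s$.

Finally, each $i\in E^k\setminus S$ has $\rho_k|h_i|\ge1$, so

$$
|E^k\setminus S|\le\rho_k^2\|h\|^2\le\big(\tfrac74\theta\big)^2s\le0.49s.
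$$

This completes the induction. $\square$

### A.2. The proof of Theorem 2

Theorem 1 with $b=\beta^*$ gives (3.2). For $k\ge1$, the definition of $F^k$ implies $\sqrt{|F^k|}\le\rho_k\|\beta^k-\beta^*\|$. Thus (3.1) also gives

$$
\|\beta^{k+1}-\beta^*\|\le\gamma^{-1}\big(\|\widetilde\varepsilon_S\|+\lambda\sqrt{|\Lambda^k|}\big)+\theta\|\beta^k-\beta^*\|.
$$

Iterating and using $\sum_{j\ge0}\theta^j\le\frac53$, we obtain (3.3). $\square$

### A.3. The proof of Theorem 3

Take $b=\beta^{\rm LS}$ in Theorem 1. Then $g_S=0$, and every $\Lambda^k$ is empty by the condition on $\rho_1$. So (3.1) gives the first inequality of (3.4). For $k\ge1$ and $i\in F^k$,

$$
|\beta_i^k-\beta_i^{\rm LS}|\ge\frac1{\rho_k}-\|\widetilde\varepsilon^\dagger\|_\infty\ge\frac1{2\rho_k}.
$$

Hence $\sqrt{|F^k|}\le2\rho_k\|\beta^k-\beta^{\rm LS}\|$, which gives the second.

It follows that $\sqrt{|F^{k-1}|}\le(2\theta)^{k-1}\sqrt s$. Once this bound is below one, $F^{k-1}$ is empty and $\beta^k=\beta^{\rm LS}$. The signs of $\beta^{\rm LS}$ and $\beta^*$ agree because both vectors vanish outside $S$ and $\|\widetilde\varepsilon^\dagger\|_\infty\le\frac1{2\rho_1}<\beta^*_{\min}$. $\square$

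### A.4. The proof of Corollary 1

Since $1\le\rho_1\le\rho_3$, both $\theta$ and $\rho_3\|\widetilde\varepsilon^\dagger\|_\infty$ are at most $\rho_3^2\lambda/\gamma\le4/(9\sqrt3)<0.26$. Therefore Theorem 3 applies and $2\theta\le q<1$. The stated inequalities follow from (3.4), as $\rho_{k-1}\ge1$ and $c>2$. For $k>\overline k$ we have $(2\theta)^{k-1}\sqrt s\le q^{\overline k}\sqrt s<1$, which gives the last assertion. $\square$
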